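# Lower Bounds for LP-Based Local Approximation of Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinz, Kaibel, Peinhardt, Rambau, and Tuchscherer approximate the optimal value of a discounted Markov Decision Problem (MDP) at one state, up to an error $\varepsilon$, by a linear program of size $O((cd)^H)$. Here $c$ bounds the number of controls, $d$ bounds the number of successors, and $H=\Theta(\log(1/\varepsilon))$. We ask how small an arbitrary linear program can be if it has to approximate the optimum and the values of all policies for a $k$-dimensional linear family of stage costs, with the costs entering only its objective. For fixed $c\ge2$, $d$, and discount factor $\alpha$ with $c\alpha^2\ge1$, and for $k/H^2\to\infty$, the worst-case answer is $c^H\min\{k,d^H\}$, up to a factor $\varepsilon^{o(1)}$. The lower bound holds for every discount factor. It also covers programs that approximate only the optimal value, provided their objective or their right-hand side is affine in the costs and the other data are fixed. The matching upper bound is non-constructive and uses objectives that depend non-linearly on the costs.

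## 1 Introduction

The linear program of a discounted MDP has one variable per state, which is too many in most applications. Heinz et al. [8] showed that the value at a single state can be approximated by keeping only the states within $H$ transitions of it. For stage costs in $[0,1]$ and error $\varepsilon$, their depth is

$$H=\Big\lceil \frac{\log(\varepsilon(1-\alpha))}{\log\alpha}\Big\rceil-1, \tag{1}$$

and their program has $O((cd)^H)$ inequalities. They remark that on a tree one cannot do with fewer states; see also [9].

That remark concerns only programs obtained by deleting states. One may also aggregate states, reweight scenarios, introduce auxiliary variables, or combine basis functions with constraint sampling [6]. Such reformulations look promising when the costs are determined by few parameters, such as $k$ resource prices. A policy then matters only through a vector in $\mathbb R^k$, however large the neighborhood is.

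We make two contributions. First, we prove that for $k\gg H^2$ every formulation in the sense of Definition 1 needs $\varepsilon^{o(1)}c^H\min\{k,d^H\}$ inequalities in the worst case. Second, we show that this bound is tight in that model if $c\alpha^2\ge1$ or $k\ge d^H$. The two factors of $(cd)^H$ thus behave differently. The factor $c^H$ is needed even with polylogarithmically many parameters. For $c\alpha^2\geq 1$, the factor $d^H$ can be replaced by $k$, and by nothing substantially smaller. For $k\ge d^H$ and $k\gg H^2$, the exponent of [8] is optimal.

The results closest to ours concern extended formulations. Following Yannakakis [22] and Fiorini et al. [7], Kaibel and Weltge [11] proved the bound $1.5^r$ for the correlation polytope, which has $2^r$ vertices. Kwan, Sauermann, and Zhao [13] found polytopes with $n$ vertices and dimension $n^{o(1)}$ whose exact formulations need $n^{1-o(1)}$ inequalities. Bounds that tolerate approximation appear in [2, 3, 19, 23]. Placing the vertices of such a polytope at the leaves of a deterministic decision tree can give a bound of order at most $c^H$. Our main point is the additional factor caused by random transitions. It requires a product theorem for approximate nonnegative factorizations (Lemma 3). This is not automatic, since nonnegative rank is not multiplicative in general [21]. The query lower bounds for local planning [1, 12] concern a different resource: they do not restrict a program designed with full knowledge of the transitions.

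Section 2 defines the model. Section 3 proves the lower bound and Section 4 the upper bound. In Section 5 we treat programs that compute only a value, and programs whose constraints are adapted to the costs.

## 2 Preliminaries

We fix integers $c\ge2$ and $d\ge1$ and a discount factor $0<\alpha<1$. Implicit constants may depend on these and on the number $\delta$ used below, but not on $\varepsilon$ or $k$. We put $C=1/(1-\alpha)$, so that (1) means $\alpha^{H+1}C\le\varepsilon<\alpha^HC$.

An *instance with at most $k$ parameters* consists of the following data:

- a finite state set $S$ with an initial state $i_0$;
- for each state $i$, a non-empty set $U(i)$ of at most $c$ controls;
- transition probabilities $p_{ij}(u)$, positive for at most $d$ states $j$ for each pair $(i,u)$;
- a linear space $V$ of real functions on the pairs $(i,u)$ that contains the constants and has dimension at most $k$.

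The admissible expected stage costs are $\mathcal G=\{g\in V: 0\le g\le1\}$. A policy $\mu$ assigns a control to every state. Its discounted cost from state $i$ is $J_\mu(g,i)\in[0,C]$, which is linear in $g$. We put $J^*(g,i)=\min_\mu J_\mu(g,i)$, and we omit the state if it is $i_0$.

**Definition 1.** An *$\varepsilon$-formulation* for a set $\mathcal G'\subseteq\mathcal G$ consists of a polyhedron $Q$, a point $y^\mu\in Q$ for every policy $\mu$, and an affine function $f^g$ for every $g\in\mathcal G'$, such that

$$|f^g(y^\mu)-J_\mu(g)|\le\varepsilon\qquad\text{and}\qquad f^g(y)\ge J^*(g)-\varepsilon$$

for all $\mu$, all $g\in\mathcal G'$, and all $y\in Q$. Its *size* is the number of inequalities in the description of $Q$. Variables and equations are not counted.

In particular, $\min_Q f^g$ is within $\varepsilon$ of $J^*(g)$. The definition follows Braun, Pokutta, and Zink [4], except that we also allow an error in the values of individual policies. No assumption is made on how $f^g$ depends on $g$. We write $\mathrm{lp}(\varepsilon,k)$ for the least $s$ such that every instance with at most $k$ parameters has an $\varepsilon$-formulation for $\mathcal G$ of size at most $s$.

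The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. A *rectangle* is the product of a set of rows and a set of columns. The following is the factorization argument of [22].

**Lemma 1.** *For an $\varepsilon$-formulation of size $s$, the matrix $N(\mu,g)=f^g(y^\mu)-J^*(g)+\varepsilon$ has nonnegative rank at most $s+1$, and*

$$J_\mu(g)-J^*(g)\le N(\mu,g)\le J_\mu(g)-J^*(g)+2\varepsilon .$$

*Proof.* The affine function $f^g-J^*(g)+\varepsilon$ is nonnegative on the non-empty polyhedron $Q$. By Farkas' lemma, it agrees on $Q$ with a nonnegative combination of the constant $1$ and the $s$ slack functions. Evaluating at the points $y^\mu$ gives the factorization. The two inequalities follow from Definition 1. $\square$

We use two concentration inequalities.

- *Hoeffding [10].* Consider the mean of $n$ independent samples, or of $n$ samples drawn without replacement, with values in an interval of length $L$. It exceeds its expectation by $a\geq 0$ or more with probability at most $\exp(-2na^2/L^2)$.
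- *McDiarmid [14].* If $\varphi:\{0,1\}^m\to\mathbb R$ is $1$-Lipschitz for the Hamming distance, then $\Pr(\varphi\le\mathbb E\varphi-a)\le\exp(-2a^2/m)$ for $a\geq 0$ under the uniform distribution.

## 3 The Structural Result

For $p\in\{1,2\}$ we define

$$\Lambda_p=\max_{0\le h\le H}\;c^h\min\{d^h,\;k\,\alpha^{-p(H-h)}\},$$

where $h$ is an integer. These numbers satisfy

$$c^H\min\{k,d^H\}\le\Lambda_1\le\Lambda_2\le(cd)^H. \tag{2}$$

**Theorem 1.** *For every $\delta>0$ there is a constant $K$ such that, for all sufficiently small $\varepsilon$ and all $k\ge KH^2$,*

$$\mathrm{lp}(\varepsilon,k)\ \ge\ \varepsilon^\delta\Lambda_1\ \ge\ \varepsilon^\delta c^H\min\{k,d^H\}.$$

*More precisely, there are an instance with at most $k$ parameters and a finite list of costs in $\mathcal G$ with the following properties:*

*(i) Every cost in the list has optimal value $0$.*

*(ii) Every $\varepsilon$-formulation for a set containing at least $99\,\%$ of the list has size at least $\varepsilon^\delta\Lambda_1$.*

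The proof uses two matrices. The first accounts for the controls, and the second adds the random transitions.

**Definition 2.** Let $q\ge2$ be even and let $r,m\ge1$. Let $X=\{1,\dots,q\}^r$, and let $Z$ consist of all $r$-tuples of $(q/2)$-element subsets of $\{1,\dots,q\}$. For $x\in X$ and $z\in Z$ we put

$$t(x,z)=|\{l: x_l\notin z_l\}|,\qquad M(x,z)=(t(x,z)-1)^2 .$$

For $v,b\in\{0,1\}^m$, let $\xi(v,b)$ be the fraction of coordinates in which $v$ and $b$ agree. We put

$$\overline M\big((x,v),(z,b)\big)=M(x,z)\,\xi(v,b).$$

Both matrices have entries in $[0,r^2]$. Let $\nu_0$ and $\nu_1$ be the uniform distributions on the pairs $(x,z)$ with $t=0$ and with $t=1$, respectively. For fixed $z$ and uniform $x$, these two events have probabilities $2^{-r}$ and $r2^{-r}$. In particular, $z$ is uniformly distributed under $\nu_0$. We set

$$\tau=8\ln(2q),\qquad \beta=2(\tau+1)/q .$$

The next lemma is a corruption inequality in the sense of Razborov [18] for a lopsided disjointness problem, compare [17, 19]. As in [11], the proof removes one coordinate at a time. What we need from it is that $\beta=q^{-1+o(1)}$ for large $q$.

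**Lemma 2.** *Every rectangle $R\subseteq X\times Z$ satisfies $\nu_0(R)\le7r\,\nu_1(R)+\beta^r$.*

*Proof.* Let $W_r=\mathbf 1[t=0]-7\cdot\mathbf 1[t=1]$, and let $\rho_r\ge0$ be the maximum of $\mathbb E[W_r\mathbf 1_R]$ over all rectangles $R$. Expectations refer to the uniform distribution on $X\times Z$. We have

$$\mathbb E[W_r\mathbf 1_R]=2^{-r}\big(\nu_0(R)-7r\,\nu_1(R)\big).$$

For $r=0$ there is a single pair, and $\rho_0=1$. Hence it suffices to show $\rho_r\le\rho_{r-1}(\tau+1)/q$.

Every function with values in $[0,1]$ is a convex combination of indicator functions. Therefore, for nonnegative functions $\phi$ of the row and $\psi$ of the column,

$$\mathbb E[W_{r-1}\,\phi\,\psi]\le\rho_{r-1}\max\phi\,\max\psi. \tag{3}$$

Write $x=(x',a)$ and $z=(z',T)$, splitting off the last coordinate. Then

$$W_r(x,z)\le\mathbf 1[a\in T]\,W_{r-1}(x',z'). \tag{4}$$

Let $R=A\times B$, with fibers $A_{x'}=\{a:(x',a)\in A\}$ and $B_{z'}=\{T:(z',T)\in B\}$. Let $A_1$ be the part of $A$ formed by the fibers with at most $\tau$ elements. Let $B_1$ be the part of $B$ formed by the fibers that contain at most a fraction $1/q$ of all sets $T$. Put $A_2=A\setminus A_1$ and $B_2=B\setminus B_1$. We split $R$ into three rectangles.

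*The rectangle $A_1\times B$.* We use (4), fix $T$, and average over $a$. The resulting function of $x'$ is at most $\tau/q$, and the function of $z'$ is at most $1$. By (3), the contribution is at most $\rho_{r-1}\tau/q$.

*The rectangle $A_2\times B_1$.* We use (4), fix $a$, and average over $T$. Now the function of $z'$ is at most $1/q$, so the contribution is at most $\rho_{r-1}/q$.

*The rectangle $A_2\times B_2$.* Fix $x'$ and $z'$ occurring in it. If $t(x',z')\ge1$, then $W_r\le0$ on the product of their fibers. Otherwise $W_r=1-8\cdot\mathbf 1[a\notin T]$ there. By Hoeffding's inequality, the fraction of all sets $T$ that contain at least three quarters of $A_{x'}$ is at most $e^{-|A_{x'}|/8}\le1/(2q)$. So at least half of the sets in $B_{z'}$ miss at least a quarter of $A_{x'}$. Thus $a\notin T$ for at least one eighth of the pairs in $A_{x'}\times B_{z'}$, and the contribution is at most $0$.

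Adding the three contributions completes the induction. $\square$

Lemma 2 alone leads to a bound of about $\beta^{-r}$, which is less than the number $q^r$ of rows of $M$. To gain a further factor $m$, we show that a constant share of the mass in a small approximate factorization of $\overline M$ lies on terms of height roughly $1/m$ or less.

**Lemma 3.** *Let $\eta=1/(1000r)$, and let $N$ be a nonnegative matrix of nonnegative rank at most $s$. Suppose that $N\le\overline M+\eta$ everywhere, and that $N\ge\overline M$ on at least $99\,\%$ of the columns. Then*

$$s\,\log_2^3(80r^2s)\ \ge\ \frac{m\,\beta^{-r}}{64000\,r^2}.$$

*Proof.* For $i\in\{0,1\}$, let $\bar\nu_i$ be the distribution of the entry $((x,b),(z,b))$, where $(x,z)$ is drawn from $\nu_i$ and $b$ is uniform and independent of it. Under $\bar\nu_0$ the column is uniform and $\overline M=1$. Under $\bar\nu_1$ we have $\overline M=0$. Hence

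$$\mathbb E_{\bar\nu_0}N\ge0.99,\qquad \mathbb E_{\bar\nu_1}N\le\eta .$$

Applying Lemma 2 for each fixed $b$ and averaging, we obtain for every rectangle $R$ of $\overline M$

$$\bar\nu_0(R)\le7r\,\bar\nu_1(R)+\beta^r. \tag{5}$$

*Step 1: Rectangles on which $N$ is large.* Put $\lambda=m/800$. We claim that

$$N>0.06\text{ on all of a rectangle }R\quad\Longrightarrow\quad\bar\nu_0(R)\le e^{-\lambda}. \tag{6}$$

Fix $(x,z)$ with $t=0$, and let $F=\{b:((x,b),(z,b))\in R\}$. It suffices to show that $F$ has density at most $e^{-\lambda}$ in $\{0,1\}^m$. We may assume that $F$ is non-empty.

For $v,b\in F$, the entry $((x,v),(z,b))$ lies in $R$. This gives $\xi(v,b)>0.06-\eta>1/20$.

Let $\varphi$ be the Hamming distance to $F$. Take a point $y$ and its complement $\bar y$, with nearest points $v$ and $b$ in $F$. The points $v$ and $b$ can agree only where $v$ differs from $y$ or $b$ differs from $\bar y$. So $\varphi(y)+\varphi(\bar y)>m/20$, and therefore $\mathbb E\varphi>m/40$. McDiarmid's inequality yields $\Pr(\varphi=0)\le e^{-m/800}$, which proves (6).

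*Step 2: Rounding.* Since $N\le2r^2$, we can write $N=2r^2\sum_{l=1}^s\phi_l\psi_l^{\mathsf T}$ with vectors whose entries lie in $[0,1]$. Let $D=\lceil\log_2(20r^2s)\rceil$. Round all entries of these vectors down to the set $\{0,2^{-D},2^{-D+1},\dots,1\}$, and call the resulting matrix $N'$.

At any entry, a term either keeps at least a quarter of its value, or its value was at most $2r^22^{-D}\le1/(10s)$. Hence

$$(N-0.1)/4\le N'\le N,\qquad\text{and so}\qquad \mathbb E_{\bar\nu_0}N'\ge0.22. \tag{7}$$

Splitting the rounded vectors into level sets writes $N'$ as a positively weighted sum of the indicators of at most $s'=s(D+1)^2$ non-empty rectangles. Put

$$n=\frac{\lambda}{\ln(20r^2s')},\qquad\theta=\frac{2r^2}{n}.$$

We call a rectangle of this sum *heavy* if its weight exceeds $\theta$, and *light* otherwise.

*Step 3: Heavy rectangles.* As $N'\le2r^2$, every entry lies in at most $n$ heavy rectangles. If $n<1$, there are none. Otherwise there are at most $(s')^n$ non-empty collections of at most $n$ heavy rectangles.

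If such a collection has total weight above $0.06$, then its intersection is a rectangle to which (6) applies. So the $\bar\nu_0$-probability that the heavy rectangles through an entry have total weight above $0.06$ is at most

$$(s')^ne^{-\lambda}=(20r^2)^{-n}\le\frac1{20r^2}.$$

The heavy rectangles therefore contribute at most $0.06+2r^2/(20r^2)=0.16$ to $\mathbb E_{\bar\nu_0}N'$.

*Step 4: Light rectangles.* By (5), the light rectangles contribute at most

$$7r\,\mathbb E_{\bar\nu_1}N'+s'\theta\beta^r\le0.007+s'\theta\beta^r .$$

Together with (7) and Step 3, this gives $s'\theta\beta^r\ge1/20$. Moreover,

$$\ln(20r^2s')\le D\ln2+2\ln(D+1)\le2(D+1),$$

so $\theta\le3200\,r^2(D+1)/m$. It follows that $s(D+1)^3\ge m\beta^{-r}/(64000\,r^2)$. Finally, $D+1\le\log_2(80r^2s)$. $\square$

It remains to realize $\overline M$ in an MDP. A policy cannot anticipate random outcomes. For this reason $x$ is common to all scenarios, and only the last decision $v_j$ depends on the scenario $j$. The same stages can then be used both to choose $x$ and to draw $j$.

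*Proof (Theorem 1).* We may assume that $\delta$ is so small that $\varepsilon^\delta c^H\to\infty$. Choose $\sigma>0$ with $(cd)^{\sigma H}=O(\varepsilon^{-\delta/3})$. Then fix an even $q$ with $\beta\le q^{-1+\sigma}$, and put $K=3q^2\log_2^2(cd)$.

*Parameters.* Let $h^*$ attain the maximum in $\Lambda_1$. From $(cd)^{h^*}\ge\Lambda_1\ge c^H$ we get $h^*=\Omega(H)$. Put

$$h=h^*-\Big\lceil\frac{4\log H}{\log(1/\alpha)}\Big\rceil .$$

Let $h_1\in\{0,\dots,h\}$ be maximal with $d^{h_1}\le k/(KH^2)$. Let $h_2\in\{0,\dots,h-h_1\}$ be maximal with $d^{h_2}\le\alpha^{-(H-h^*)}$. We set

$$m=d^{h_1},\qquad w=c^hd^{h_2},\qquad r=\lfloor\log_qw\rfloor .$$

For small $\varepsilon$ we have $1\le r\le H\log_2(cd)$. Either $h_1+h_2=h$, or both $d^{h_1}$ and $d^{h_2}$ are within a factor $d$ of their upper bounds. In both cases

$$mw\ge\Lambda_1/H^{O(1)}. \tag{8}$$

*The MDP.* Apart from one absorbing state, the states record the entire history.

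- In each of the stages $0,\dots,h-1$, one of $c$ controls is chosen, and then one of $d$ outcomes is drawn uniformly.
- In stage $h$ there are two controls with deterministic transitions. *Stop* leads to the absorbing state, and *continue* leads to stage $h+1$.
- In stage $h+1$ a bit is chosen, and the system moves to the absorbing state.

The first $h_1$ outcomes define the *scenario* $j\in\{1,\dots,m\}$. The next $h_2$ outcomes and the first $h$ controls define the *word* of the history. There are $w\ge q^r$ words, and we identify $X$ with a subset of them.

*The costs.* The list contains one cost $g_{z,b}$ for every column $(z,b)$ of $\overline M$. In stage $h+1$, with word $x\in X$ and scenario $j$, choosing the bit $u$ costs

$$\mathbf 1[u=b_j]\,M(x,z)/r^2 .$$

All other stage costs are $0$. These costs lie in $[0,1]$. Stopping is free, which proves (i).

As a function of $x$, the entry $M(x,z)$ is a linear combination of the $q^2r^2$ indicators $\mathbf 1[x_l=a,\ x_{l'}=a']$. We multiply these by the $2m$ indicators of the pairs $(j,u)$, extend the products by zero, and add the constant function. The span $V$ contains the list, and

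$$\dim V\le2mq^2r^2+1\le mKH^2\le k.$$

*The policies.* For a row $(x,v)$, the policy $\mu_{x,v}$ applies the $h$ controls prescribed by the word $x$. It continues if and only if the resulting word is $x$, and it then chooses the bit $v_j$. It continues with probability $d^{-h_2}$, independently of the uniformly distributed scenario. Hence

$$J_{\mu_{x,v}}(g_{z,b})=\kappa\,\overline M\big((x,v),(z,b)\big),\qquad \kappa=\frac{\alpha^{h+1}}{d^{h_2}r^2}.$$

By the choice of $h$ and $h_2$, we have $\kappa\ge\alpha^{H+1}H^4/r^2=\Omega(\varepsilon H^2)$. Thus $2\varepsilon/\kappa\le1/(1000r)$ for small $\varepsilon$.

*The bound.* Consider an $\varepsilon$-formulation of size $s$ as in (ii). Restrict the matrix of Lemma 1 to the policies $\mu_{x,v}$ and to the costs in the list. Divide it by $\kappa$, and fill the missing columns with zeros. The result satisfies the hypotheses of Lemma 3 with nonnegative rank at most $s+1$. Furthermore,

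$$\beta^{-r}\ge q^{r}q^{-\sigma r}\ge\frac wq\,(cd)^{-\sigma H}=\Omega(w\,\varepsilon^{\delta/3}).$$

If $s>(cd)^H$, we are done by (2). Otherwise the logarithm in Lemma 3 is $O(H)$, and (8) gives

$$s+1\ge\varepsilon^{\delta/3}\Lambda_1/H^{O(1)}.$$

Since $\varepsilon^\delta\Lambda_1\to\infty$, this implies $s\ge\varepsilon^\delta\Lambda_1$ for small $\varepsilon$. $\square$

## 4 Sampling Approach

We now show how far the dependence on $k$ in Theorem 1 is the right one.

**Theorem 2.** *For all sufficiently small $\varepsilon$ and all $k\ge1$, we have $\mathrm{lp}(\varepsilon,k)=O(H^4\Lambda_2)$.*

The proof combines three known ideas. We fix the random numbers that drive the transitions, as in [16]. We charge every control its Bellman slack, as with the ideal penalties of [5]. Finally, we reduce the amount of randomness by Newman's argument [15].

*Proof.* For $g\in\mathcal G$ define

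$$A_g(i,u)=g(i,u)+\alpha\sum_jp_{ij}(u)J^*(g,j)-J^*(g,i).$$

By Bellman's equation, $0\le A_g\le C$. Let $j_0=i_0,j_1,\dots$ be the trajectory of $\mu$, and put

$$T_h(\mu,g)=\alpha^h\,\mathbb E\big[A_g(j_h,\mu(j_h))\big].$$

Let $H'=H+O(1)$ be the depth (1) for the error $\varepsilon/4$. Iterating the identity

$$J_\mu(g,i)-J^*(g,i)=A_g(i,\mu(i))+\alpha\sum_jp_{ij}(\mu(i))\big(J_\mu(g,j)-J^*(g,j)\big)$$

gives

$$\Big|J_\mu(g)-J^*(g)-\sum_{h=0}^{H'}T_h(\mu,g)\Big|\le\alpha^{H'+1}C\le\varepsilon/4. \tag{9}$$

Equip $V$ with the maximum norm, and put $\zeta=\varepsilon/(4C)$. The set $\mathcal G$ lies in the unit ball of $V$, and the functionals $J_\mu/C$ lie in the unit ball of the dual space. By comparing volumes, a maximal $\zeta$-separated subset of either set has at most $(1+2/\zeta)^k=e^{O(kH)}$ elements. So there are $e^{O(kH)}$ representative costs and policies, such that every $g$ and every $\mu$ have representatives $\hat g$ and $\hat\mu$ with

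$$|J_\mu(g)-J_{\hat\mu}(\hat g)|\le\varepsilon/2,\qquad|J^*(g)-J^*(\hat g)|\le\varepsilon/4. \tag{10}$$

We approximate the matrix $T_h$ on the representatives in one of two ways.

*Enumeration.* Summing over the possible pairs $(j_h,\mu(j_h))$ writes $T_h$ exactly as a sum of at most $c(cd)^h$ nonnegative rank-one matrices.

*Sampling.* Let $\omega$ consist of $h$ independent uniform numbers in $[0,1]$. They determine the first $h$ transitions through inverse distribution functions. Given $\omega$, each of the at most $c^{h+1}$ feasible control sequences $\mathbf u=(u_0,\dots,u_h)$ determines a state $j_h(\omega,\mathbf u)$. The random matrix

$$\sum_{\mathbf u}\mathbf 1[\mu\text{ applies }\mathbf u\text{ under }\omega]\cdot\alpha^hA_g\big(j_h(\omega,\mathbf u),u_h\big)$$

has expectation $T_h$, entries in $[0,\alpha^hC]$, and nonnegative rank at most $c^{h+1}$. By Hoeffding's inequality and a union bound over all pairs of representatives, some average of

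$$O\big(kH^3\alpha^{2h}/\varepsilon^2\big)=O\big(kH^3\alpha^{-2(H-h)}\big)$$

such matrices is within $\varepsilon/(4(H'+1))$ of $T_h$ on all these pairs.

For each $h\le H'$ we take the cheaper choice. The levels beyond $H$ cost only a constant factor more than our bound for level $H$. We obtain $s=O(H^4\Lambda_2)$ pairs of nonnegative functions $\phi_l,\psi_l$ such that $\sum_l\phi_l(\hat\mu)\psi_l(\hat g)$ is within $\varepsilon/4$ of $\sum_hT_h(\hat\mu,\hat g)$. Now put

$$Q=\mathbb R_+^s,\qquad y^\mu_l=\phi_l(\hat\mu),\qquad f^g(y)=J^*(\hat g)+\sum_{l=1}^s\psi_l(\hat g)\,y_l .$$

By (9) and (10), this is an $\varepsilon$-formulation. $\square$

**Corollary 1.** *Let $\varepsilon\to0$ and $k/H^2\to\infty$. If $c\alpha^2\ge1$ or $k\ge d^H$, then*

$$\mathrm{lp}(\varepsilon,k)=\varepsilon^{o(1)}\,c^H\min\{k,d^H\}.$$

*Proof.* If $c\alpha^2\ge1$, then $c^h\alpha^{-2(H-h)}\le c^H$ for all $h\le H$, so $\Lambda_2=c^H\min\{k,d^H\}$. If $k\ge d^H$, all terms in (2) coincide. In both cases the claim follows from Theorems 1 and 2. $\square$

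*Remark 1.* The experiments in [8] use $c=d=4$ and $\alpha=0.7$, so $c\alpha^2=1.96$. For these parameters the neighborhood program has worst-case size about $\varepsilon^{-7.77}$. By Corollary 1, the optimal exponent is about $3.89$ for $k=H^3$, and it reaches $7.77$ when $k$ is about $\varepsilon^{-3.89}$. These figures concern the worst instance with these parameters, not the particular assignment problem studied there.

*Remark 2.* For small $k$, some assumption on $\alpha$ is needed in Corollary 1. Let $d\ge2$, $c\alpha<1$, and $k=H^3$. Taking $h$ close to $(1-a)H$ for a small constant $a>0$ shows that $\Lambda_1=\Omega(c^H(c\alpha)^{-aH})$. This exceeds $c^Hk$ by a power of $1/\varepsilon$. For $c\alpha^2<1$ the numbers $\Lambda_1$ and $\Lambda_2$ can differ, and we do not determine the exponent in general.

## 5 Applications

Many LP methods are only meant to return a number, and do not assign a point to every policy. If the costs enter affinely, such points exist nevertheless.

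**Proposition 1.** *Let $Q$ be a non-empty polyhedron described by $s$ inequalities and any number of equations. Let $f(g,y)$ be affine in each of its two arguments, and suppose that*

$$\Big|\min_{y\in Q}f(g,y)-J^*(g)\Big|\le\varepsilon\qquad\text{for all }g\in\mathcal G.$$

*Then there is a $4\varepsilon$-formulation for $\mathcal G$ of size $s$.*

*Proof.* Fix a policy $\mu$. Since $J^*\le J_\mu$, we have

$$\sup_{g\in\mathcal G}\,\inf_{y\in Q}\big(f(g,y)-J_\mu(g)\big)\le\varepsilon .$$

Both sets are convex, $\mathcal G$ is compact, and the function is affine in each argument. By Sion's minimax theorem [20], the supremum and the infimum may be exchanged. Hence there is $y^\mu\in Q$ with $f(g,y^\mu)\le J_\mu(g)+2\varepsilon$ for all $g\in\mathcal G$.

For the opposite inequality, note that $1-g$ and the constant $1/2$ belong to $\mathcal G$, and that $J^*(1/2)=C/2$. Therefore

$$f(g,y^\mu)=2f(\tfrac12,y^\mu)-f(1-g,y^\mu)\ge(C-2\varepsilon)-\big(C-J_\mu(g)+2\varepsilon\big)=J_\mu(g)-4\varepsilon .$$

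The second condition of Definition 1 holds by assumption. $\square$

By LP duality, Proposition 1 also applies to programs with a fixed matrix and a fixed objective whose right-hand side is affine in $g$. Examples are the lower and upper bound programs of [8], programs on aggregated states or reweighted scenario trees, and basis function programs as in [6]. Here the states, weights, basis functions, and constraints must be selected independently of $g$. Theorem 1, applied with $4\varepsilon$ and $\delta/2$, gives the following.

**Corollary 2.** *For every $\delta>0$ there is a constant $K$ with the following property. For all sufficiently small $\varepsilon$ and all $k\ge KH^2$, there is an instance with at most $k$ parameters on which every program of either kind that approximates $J^*$ within $\varepsilon$ throughout $\mathcal G$ has at least $\varepsilon^\delta c^H\min\{k,d^H\}$ inequalities.*

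The neighborhood program belongs to this class. It is therefore optimal within the class, up to a factor $O(\varepsilon^{-\delta})$, as soon as $k\ge\max\{d^H,KH^2\}$. This is far fewer parameters than the order $(cd)^H$ of stage costs in a full neighborhood.

*Remark 3.* The objectives in Theorem 2 are built from $J^*$. That theorem shows the limit of lower bounds in the model of Definition 1, and it does not give an algorithm. We do not know whether its size can be attained with objectives affine in $g$ when $k$ is much smaller than $d^H$.

Finally, the column generation method of [8] suggests letting the constraints depend on the costs. We measure this dependence by allowing a choice among $2^\ell$ formulations after $g$ is known.

**Theorem 3.** *Let $\gamma=\max\{2,\log_c(cd)\}$ and $\delta>0$. There is a constant $K'$ such that the following holds for all sufficiently small $\varepsilon$, all integers $1\le\ell\le c^{H/2}$, and all $k\ge K'\ell H^2$. For some instance with at most $k$ parameters, every partition of $\mathcal G$ into at most $2^\ell$ parts has a part for which every $\varepsilon$-formulation has size at least*

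$$\varepsilon^\delta\,c^H\min\{k,d^H\}\,/\,\ell^{\gamma}.$$

*Proof.* Put

$$h_0=\lceil\log_c(100\ell)\rceil,\qquad n=c^{h_0},\qquad\varepsilon'=\varepsilon\alpha^{-h_0},\qquad k'=\lfloor(k-1)/n\rfloor .$$

The depth (1) for $\varepsilon'$ is $H-h_0\ge H/2-O(1)$, so $\varepsilon'$ tends to $0$ with $\varepsilon$, uniformly in $\ell$. If $K'$ is large enough, then $k'=\Omega(k/\ell)$, and Theorem 1 applies to $\delta/2$, $\varepsilon'$, and $k'$.

Attach a copy of the resulting instance to each of the $n$ leaves of a deterministic $c$-ary tree of depth $h_0$. The cost spaces of the copies, extended by zero, and the constants span a space of dimension at most $nk'+1\le k$. Every $n$-tuple of costs from the list of Theorem 1 defines an admissible cost with optimal value $0$.

Some part of the partition contains at least a fraction $2^{-\ell}$ of these tuples. This set of tuples lies in the product of its $n$ projections. So the projection to some copy contains at least a fraction $2^{-\ell/n}\ge0.99$ of the list.

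Take an $\varepsilon$-formulation for this part. For every cost in the projection, choose one tuple of the part that extends it. Extend every policy of the copy by the controls that lead to the copy, and arbitrarily elsewhere. After dividing the objectives by $\alpha^{h_0}$, we have an $\varepsilon'$-formulation for the projection. Here we use that all optimal values involved are $0$. By Theorem 1, its size is at least

$$(\varepsilon')^{\delta/2}\,c^{H-h_0}\min\{k',d^{H-h_0}\}.$$

The claim follows from $\varepsilon'\ge\varepsilon$, $c^{h_0}=O(\ell)$, and $d^{h_0}=O(\ell^{\log_cd})$. $\square$

*Remark 4.* The condition $\ell\le k/(K'H^2)$ is best possible up to a factor $O(H^3)$. With $\ell=O(kH)$ one can name the representative $\hat g$ from the proof of Theorem 2. Then $Q=\mathbb R_+$, $y^\mu=J_\mu(\hat g)-J^*(\hat g)$, and $f^g(y)=J^*(\hat g)+y$ form a formulation of size $1$. So if $k=\varepsilon^{-o(1)}$ and $k/H^2\to\infty$, the worst-case size is at least $\varepsilon^{o(1)}c^H$ for $\ell=o(k/H^2)$, and it is at most $1$ for some $\ell=O(kH)$. Unrestricted column generation can depend on the costs through more bits than Theorem 3 allows, and the theorem makes no claim about it.

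## References

1. D. Belomestny, *The cost of solving a discounted Bellman equation at one state*, arXiv:2612.24076, 2026.
2. G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, *Approximation limits of linear programs (beyond hierarchies)*, Mathematics of Operations Research **40** (2015).
3. G. Braun and S. Pokutta, *Common information and unique disjointness*, Algorithmica **76** (2016).
4. G. Braun, S. Pokutta, and D. Zink, *Inapproximability of combinatorial problems via small LPs and SDPs*, STOC, 2015.
5. D. B. Brown, J. E. Smith, and P. Sun, *Information relaxations and duality in stochastic dynamic programs*, Operations Research **58** (2010).
6. D. P. de Farias and B. Van Roy, *On constraint sampling in the linear programming approach to approximate dynamic programming*, Mathematics of Operations Research **29** (2004).
7. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, Journal of the ACM **62** (2015).
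8. S. Heinz, V. Kaibel, M. Peinhardt, J. Rambau, and A. Tuchscherer, *LP-based local approximation for Markov decision problems*, ZIB-Report 06-20, 2006.
9. S. Heinz, J. Rambau, and A. Tuchscherer, *Local approximation of discounted Markov decision problems by mathematical programming methods*, preprint, Universität Bayreuth, 2011.
10. W. Hoeffding, *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association **58** (1963).
11. V. Kaibel and S. Weltge, *A short proof that the extension complexity of the correlation polytope grows exponentially*, Discrete & Computational Geometry **53** (2015).
12. M. Kearns, Y. Mansour, and A. Y. Ng, *A sparse sampling algorithm for near-optimal planning in large Markov decision processes*, Machine Learning **49** (2002).
13. M. Kwan, L. Sauermann, and Y. Zhao, *Extension complexity of low-dimensional polytopes*, arXiv:2006.08836.
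14. C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, Cambridge University Press, 1989.
15. I. Newman, *Private vs. common random bits in communication complexity*, Information Processing Letters **39** (1991).
16. A. Y. Ng and M. I. Jordan, *PEGASUS: A policy search method for large MDPs and POMDPs*, UAI, 2000.
17. M. Pătraşcu, *Unifying the landscape of cell-probe lower bounds*, SIAM Journal on Computing **40** (2011).
18. A. A. Razborov, *On the distributional complexity of disjointness*, Theoretical Computer Science **106** (1992).
19. M. Sinha, *Lower bounds for approximating the matching polytope*, arXiv:1711.10145.
20. M. Sion, *On general minimax theorems*, Pacific Journal of Mathematics **8** (1958).
21. A. Vandaele, N. Gillis, F. Glineur, and D. Tuyttens, *Heuristics for exact nonnegative matrix factorization*, Journal of Global Optimization **65** (2016).
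22. M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, Journal of Computer and System Sciences **43** (1991).
23. *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578, 2026.
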